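\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ht}{\widetilde{H}_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{One-shot purity distillation with one-way classical communication: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Nema and Buscemi gave an achievable rate for distilling local pure states from one copy of a finite-dimensional bipartite state, using local unitaries, one-way classical communication and borrowed pure ancillas. We give a short, self-contained proof of their theorem, including its communication bound, with explicit constants. Alice's operation is the polar part of a random matrix, and it is analysed by computing one variance. Bob compresses his system conditioned on her message, and his step is analysed by one triangle inequality. No measurement compression theorem, covering lemma, binning or decoding is used.
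\end{abstract}

\section{Introduction}

Resetting a register to a pure state costs work, so it is natural to ask how many pure qubits can be extracted from a given mixed state. Oppenheim et al.~\cite{OHHH} raised this question for two separated parties who communicate classically. Devetak~\cite{Dev} answered it for one-way communication and asymptotically many copies. Chakraborty, Nema and Buscemi~\cite[Theorem~1.8]{CNB} then proved a one-shot version of his achievability bound, which is the subject of this paper.

The proof in \cite{CNB} has three stages. It first invokes a one-shot version~\cite{CPS} of Winter's measurement compression theorem~\cite{Win}, and shows by expurgation that some compressed measurement retains the hypothesis testing mutual information. It then bins the outcomes by a random permutation and has Bob run a coherent sequential decoder, which is analysed with a non-commutative union bound. Finally, it converts a smooth max-information into a max-entropy using inequalities from the literature.

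Other routes are known. Krovi and Devetak~\cite{KD} simplified the asymptotic argument: their Bob concentrates purity conditioned on Alice's message. Buscemi, Chakraborty, Jain, Nema and Sen~\cite{BCJNS} carried that protocol to the one-shot setting and reduced the number of borrowed ancillas. Both works still rely on measurement compression. Bernard and Padakandla~\cite{BP} treat three parties through a simulation theorem for instruments, proved with likelihood POVMs~\cite{Pad}, proxy states and smooth covering lemmas. These three works also address the trade-off with limited communication, which we do not consider.

Our proof takes the idea of conditional concentration from \cite{KD,BCJNS}, but needs no simulation theorem. Alice's new measurement has to preserve only one number, namely the probability that Bob's compression fails. For a rank-one POVM, a few lines of linear algebra show that this can be done with few outcomes.

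\subsection{The Task}

Alice and Bob hold the two parts of a state $\rho^{AB}$. All systems are finite-dimensional, all POVMs have finitely many outcomes, and logarithms are binary.

\begin{definition}[One-way $\eps$-code]\label{def:code}
Alice borrows $\ket0^C$ and applies a unitary $U:AC\to A_pY$. She sends $Y$ through a channel that dephases it completely in a fixed basis. Bob borrows $\ket0^G$ and applies a unitary $V:YBG\to B_pB_g$. This is an \emph{$\eps$-code} if the final state $\sigma$ satisfies
\[
\norm{\sigma^{A_pB_p}-\ketbra{00}}_1\le\eps .
\]
Its \emph{rate} is $\log d_{A_p}d_{B_p}-\log d_Cd_G$ and its \emph{communication} is $\log d_Y$. The supremum of the rates of $\eps$-codes is denoted by $\kappa^\to_\eps(\rho^{AB})$.
\end{definition}

\begin{remark}\label{rem:model}
Both parties borrow ancillas in the protocol of \cite{CNB}, although Definition~1.5 there lists only Alice's. The two conventions give the same $\kappa^\to_\eps$. Indeed, Alice can borrow $G$ herself and send it in the basis state $\ket0$, which dephasing preserves. This does not change the number of possible messages. See also Remark~\ref{rem:ancilla}.
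\end{remark}

\subsection{Results}

For a POVM $\Lambda=\{\Lambda_x\}$ on $A$, write
\[
\rho^{XB}=\sum_x\ketbra x\otimes\Tr_A[\Lambda_x\rho^{AB}]=\sum_xp(x)\ketbra x\otimes\rho_x^B .
\]
The entropic quantities below are those of \cite{CNB}, and are defined in Appendix~\ref{app:entropies}.

\begin{theorem}[An explicit code]\label{thm:code}
Let $\eps,\eta\in(0,1)$ be such that $\eps':=2\sqrt\eta+12\sqrt\eps<2$. For every state $\rho^{AB}$ and every rank-one POVM $\Lambda$ on $A$, there is an $\eps'$-code with rate at least
\[
\log d_Ad_B-\Ht^\eps(A)-\Ht^\eps(B)+I_H^\eta(X:B)-3\log\frac1\eps
\]
and communication at most $\Ht^\eps(A)+\log\frac1\eps$.
\end{theorem}

The hypothesis $\eps'<2$ excludes only the case in which every protocol meets the error requirement. Two elementary comparisons, proved in Appendix~\ref{app:entropies}, dispose of that case and put the result in the form of \cite{CNB}.

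\begin{theorem}[One-way local purity distillation]\label{thm:main}
Let $\eps\in(0,1)$, $\eps_0\in(0,\frac12]$ and $\gamma\in[0,\frac\eps8]$, and put $\eps'=2\sqrt{\eps_0}+12\sqrt\eps$. For every state $\rho^{AB}$,
\[
\kappa^\to_{\eps'}(\rho^{AB})\ge\log d_Ad_B-\Ht^{\gamma}(A)-\Ht^\eps(B)+\sup_\Lambda I_H^{\eps_0}(X:B)+3\log\eps-8 ,
\]
where $\Lambda$ ranges over the rank-one POVMs on $A$. Codes with communication at most $H_{\max}^\gamma(A)+2\log\frac1\eps+1$ suffice for this bound.
\end{theorem}

\begin{remark}
Take $\gamma=\eps^2/48$ and $\eps_0=\min\{c\,\eps^{1/4},\frac12\}$, for any constant $c>0$. This gives \cite[Theorem~1.8]{CNB} for all $\eps\in(0,1)$, with the error $\eps'=O(\eps^{1/8})$ stated at the end of its proof. (Some cap on $\eps_0$ is implicit there, since $I_H^{\eps_0}$ diverges as $\eps_0\to1$.) For $\eps\le\frac12$ one may also take $\eps_0=\eps$, and the error is then $14\sqrt\eps$.
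\end{remark}

Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:lemmas} states the two lemmas we need. Section~\ref{sec:protocol} builds the code and proves both theorems. The lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes. The appendices contain notation and the entropic quantities.

\section{Overview of the protocol}\label{sec:overview}

\subsection{A first attempt}

By counting dimensions, the rate of any code equals $\log d_Ad_B-\log d_{B_g}$. The aim is therefore to make the garbage $B_g$ small.

Write $\Lambda_x=\ketbra{\lambda_x}$. Alice can move her whole state into the message with the isometry $\sum_x\ket x\bra{\lambda_x}$. Bob then knows $x$ and holds $\rho_x^B$. If these states are, on average, concentrated on subspaces of dimension $k$, he can move his state into a register of that dimension. The garbage consists of this register and the message. Lemma~\ref{lem:bob} shows that $\log k\approx\Ht^\eps(B)-I_H^\eta(X:B)$ is enough. This is a one-shot form of the identity $H(B|X)=H(B)-I(X:B)$.

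\subsection{Shortening the message}

The defect of this attempt is that $\Lambda$ may have far more than $r=2^{\Ht^\eps(A)}$ outcomes. So we restrict Alice's isometry to the span of the $r$ leading eigenvectors of $\rho^A$, sample about $r/\eps$ of its rows, and rescale them. In expectation, the sampled matrix $M$ gives exactly the same failure probability as the restricted isometry. It need not be an isometry itself, but it is close in mean square to its polar part $W$, and Alice applies $W$.

The construction has familiar ingredients. Sampling POVM elements is the idea behind \cite{Win}. Passing from $M$ to $W$ gives the square-root measurement~\cite{HW}, whose least-squares interpretation is developed in \cite{EF}. Random POVMs normalized in this way appear in \cite{AL}, and the likelihood POVMs of \cite{Pad,BP} are closely related. The simplification lies in the analysis: we compare $W$ with $M$ directly, and never estimate the distance between two post-measurement states.

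\section{Technical lemmas}\label{sec:lemmas}

We measure all errors with the seminorm
\[
\norm K_\omega:=\norm{K\sqrt\omega}_2=\sqrt{\Tr[K^\dagger K\omega]}\qquad(\omega\ge0).
\]
It is monotone in $\omega$, and it does not increase when $K$ is multiplied on the left by a contraction. The proofs of both lemmas are in Section~\ref{sec:proofs}.

\subsection{Choosing Alice's isometry}

\begin{lemma}\label{lem:alice}
Let $\{\ket{v_x}\}$ be finitely many vectors in an $r$-dimensional space $A_0$, with $\sum_x\ketbra{v_x}=\I$. Let $\{F_x\}$ be projectors on $B$, and let $\omega\ge0$ be an operator on $A_0B$ with $\Tr\omega\le1$. For every integer $L\ge r$ there are labels $x_1,\dots,x_L$ and an isometry $W:A_0\to Y=\mathbb C^L$ such that, with $F=\sum_{\ell=1}^L\ketbra\ell^Y\otimes F_{x_\ell}$,
\[
\norm{FW}_\omega\le\Big(\sum_x\Tr\big[(\ketbra{v_x}\otimes F_x)\,\omega\big]\Big)^{1/2}+\sqrt{\frac{r-1}L}.
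\]
\end{lemma}

\subsection{Choosing Bob's subspaces}

\begin{lemma}\label{lem:bob}
Let $\rho^{XB}=\sum_xp(x)\ketbra x\otimes\rho_x^B$ be a classical-quantum state, let $\eps,\eta\in(0,1)$, and put
\[
k=\Big\lfloor\eps^{-2}\,2^{\Ht^\eps(B)-I_H^\eta(X:B)}\Big\rfloor .
\]
There are projectors $Q_x$ on $B$, each of rank at most $k$, such that
\[
\sum_xp(x)\Tr[(\I-Q_x)\rho_x^B]\le(\sqrt\eta+3\sqrt\eps)^2 .
\]
\end{lemma}

\section{The two-party protocol}\label{sec:protocol}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Write $\rho=\rho^{AB}$ and $\Lambda_x=\ketbra{\lambda_x}$. Let $\Pi$ be a projector on $A$ of rank $r=2^{\Ht^\eps(A)}$ with $\norm{\I-\Pi}_\rho\le\sqrt\eps$, and let $A_0$ be its range. Put $L=\lfloor r/\eps\rfloor$, so that $L\ge r$ and $(r-1)/L\le\eps$.

\begin{enumerate}
\item \emph{Choice of the code.} Take $k$ and $Q_x$ from Lemma~\ref{lem:bob}. Since $\sqrt\eta+3\sqrt\eps<1$, some $Q_x$ is nonzero, so $k\ge1$. Put $F_x=\I-Q_x$ and $\Gamma=\sum_x\Lambda_x\otimes F_x$. Then $0\le\Gamma\le\I$, and the lemma says that $\norm{\sqrt\Gamma}_\rho\le\sqrt\eta+3\sqrt\eps$.

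Now apply Lemma~\ref{lem:alice} with $\ket{v_x}=\Pi\ket{\lambda_x}$ and $\omega=\Pi\rho\Pi$. It gives labels $x_1,\dots,x_L$, an isometry $W$ and a projector $F$ with
\begin{equation}\label{eq:fail}
\norm{FW\Pi}_\rho\le\norm{\sqrt\Gamma\,\Pi}_\rho+\sqrt\eps\le\norm{\sqrt\Gamma}_\rho+2\sqrt\eps\le\sqrt\eta+5\sqrt\eps .
\end{equation}

\item \emph{Alice.} She borrows $C$ of dimension $L$ and applies a unitary $U:AC\to A_pY$, where $d_{A_p}=d_A$, such that
\[
U\ket a^A\ket0^C=\ket0^{A_p}\otimes W\ket a\qquad\text{for all }\ket a\in A_0 .
\]
Such a unitary exists because $W$ is an isometry. She sends $Y$, which is dephased in the basis $\{\ket\ell\}$.

\item \emph{Bob.} He borrows $G$ of dimension $k$. Since $Q_x$ has rank at most $k$, there is a unitary $V_x:BG\to B_pG$, where $d_{B_p}=d_B$, that maps $\ran Q_x\otimes\ket0^G$ into $\ket0^{B_p}\otimes G$. He applies $V=\sum_\ell\ketbra\ell^Y\otimes V_{x_\ell}$ and discards $B_g=YG$.

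\item \emph{Error.} The unitary $V$ is controlled on $Y$, and $Y$ is then discarded. Hence the dephasing does not affect $\sigma^{A_pB_p}$, and we may omit it. Consider the contractions
\[
N=\big(\I-\ketbra{00}^{A_pB_p}\big)VU\ket0^C\ket0^G,\qquad
N'=\big(\I-\ketbra{00}^{A_pB_p}\big)V\ket0^{A_p}\ket0^G,
\]
defined on $AB$ and on $YB$ respectively. Step~2 gives $N\Pi=N'W\Pi$, and step~3 gives $N'(\I-F)=0$. Thus $N=N(\I-\Pi)+N'FW\Pi$, and by \eqref{eq:fail},
\[
\sqrt{1-\bra{00}\sigma^{A_pB_p}\ket{00}}=\norm N_\rho\le\norm{\I-\Pi}_\rho+\norm{FW\Pi}_\rho\le\sqrt\eta+6\sqrt\eps .
\]
By the Fuchs--van de Graaf inequality \eqref{eq:fvdg}, the error in trace norm is at most $\eps'$.

\item \emph{Rate and communication.} The rate is $\log d_Ad_B-\log L-\log k$, and the communication is $\log L$. By the choice of $L$ and $k$,
\[
\log L\le\Ht^\eps(A)+\log\frac1\eps,\qquad
\log k\le\Ht^\eps(B)-I_H^\eta(X:B)+2\log\frac1\eps .
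\]
\end{enumerate}
Both claimed bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps'<2$, apply Theorem~\ref{thm:code} with $\eta=\eps_0$ to each $\Lambda$. The rate bound follows from $\Ht^\eps(A)\le\Ht^\gamma(A)$, and the communication bound from Proposition~\ref{prop:compare}(i).

If $\eps'\ge2$, doing nothing is an $\eps'$-code with rate $\log d_Ad_B$ and no communication. This suffices: the claimed rate is at most $\log d_Ad_B$ by Proposition~\ref{prop:compare}(ii), and the allowed communication is nonnegative by (i).
\end{proof}

\begin{remark}\label{rem:ancilla}
The large ancillas serve only to make the dimensions factor. Suppose that $d_A$ and $d_B$ are powers of two. Replace $k$ by $\min\{k,d_B\}$ and round $L$ and $k$ up to powers of two, at a cost of at most two bits of rate and one bit of communication. Bob can then factor $B$ itself as $B_p\otimes G$ and rotate $\ran Q_x$ into $\ket0\otimes G$, so he borrows nothing. Alice can take $d_C=\max\{1,L/d_A\}\le2/\eps$ and $d_{A_p}=d_Ad_C/L$. The error analysis is the same. That $O(\log\frac1\eps)$ borrowed qubits suffice was first shown in \cite{BCJNS}.
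\end{remark}

\section{Proof of the main lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:alice}}

Discard any zero vectors. The numbers $q(x)=\langle v_x|v_x\rangle/r$ form a probability distribution, and the vectors $\ket{u_x}=\ket{v_x}/\sqrt{q(x)}$ all have squared length $r$. Draw $x_1,\dots,x_L$ independently from $q$, and define
\[
M=\frac1{\sqrt L}\sum_{\ell=1}^L\ket\ell\bra{u_{x_\ell}},\qquad
Z_\ell=\ketbra{u_{x_\ell}},\qquad
S=M^\dagger M=\frac1L\sum_{\ell=1}^LZ_\ell .
\]
Since $M^\dagger FM=\frac1L\sum_\ell Z_\ell\otimes F_{x_\ell}$, we have
\begin{equation}\label{eq:mean}
\E\norm{FM}_\omega^2=\sum_x\Tr\big[(\ketbra{v_x}\otimes F_x)\,\omega\big].
\end{equation}
The $Z_\ell$ are independent, with $\E Z_\ell=\I$ and $Z_\ell^2=rZ_\ell$. Therefore
\[
\E\big[(S-\I)^2\big]=\frac1L\big(\E[Z_1^2]-\I\big)=\frac{r-1}L\,\I .
\]
Because $L\ge r$, there is a polar decomposition $M=W\sqrt S$ in which $W$ is an isometry on all of $A_0$, even when $S$ is singular. As $|1-\sqrt t|\le|1-t|$ for $t\ge0$,
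\[
(W-M)^\dagger(W-M)=(\I-\sqrt S)^2\le(\I-S)^2 .
\]
Hence $\E\norm{W-M}_\omega^2\le(r-1)/L$. Finally, $\norm{FW}_\omega\le\norm{FM}_\omega+\norm{W-M}_\omega$, so by concavity of the square root
\[
\E\norm{FW}_\omega\le\big(\E\norm{FM}_\omega^2\big)^{1/2}+\sqrt{\frac{r-1}L}.
\]
Insert \eqref{eq:mean} and fix labels for which $\norm{FW}_\omega$ is at most its mean.\qed

\subsection{Proof of Lemma~\ref{lem:bob}}

Put $s=2^{\Ht^\eps(B)}$ and $\beta=2^{-I_H^\eta(X:B)}$, so that $k+1>s\beta/\eps^2$. Let $Q_x$ be the spectral projector of $\rho_x^B$ for the eigenvalues greater than $1/(k+1)$. Its rank is at most $k$. We must bound the trace of
\[
\tau=\sum_xp(x)\ketbra x\otimes(\I-Q_x)\rho_x^B ,
\]
an operator that satisfies both $0\le\tau\le\rho^{XB}$ and $\tau\le\rho^X\otimes\I/(k+1)$.

Let $P$ be the spectral projector of $\rho^B$ for the eigenvalues that are at least $\eps/s$. The eigenvalues below $\eps/s$ contribute at most $\eps$ among the $s$ largest, and all eigenvalues beyond the $s$ largest sum to at most $\eps$. Thus
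\begin{equation}\label{eq:threshold}
P\le\frac s\eps\,\rho^B,\qquad\Tr[(\I-P)\rho^B]\le2\eps .
\end{equation}
Let $0\le T\le\I$ be an optimal test for $I_H^\eta(X:B)$, so that $\Tr[(\I-T)\rho^{XB}]\le\eta$ and $\Tr[T(\rho^X\otimes\rho^B)]=\beta$. Split the identity as $\I=(\I-T)+T(\I-P)+TP$. Using the first upper bound on $\tau$ twice and the second once, we get
\begin{align*}
\norm{\I-T}_\tau^2&\le\Tr[(\I-T)\rho^{XB}]\le\eta,\\
\norm{T(\I-P)}_\tau^2&\le\Tr[(\I-P)\rho^B]\le2\eps,\\
\norm{TP}_\tau^2&=\Tr[T^2P\tau P]\le\frac{\Tr[T(\rho^X\otimes P)]}{k+1}\le\frac{s\beta}{\eps(k+1)}\le\eps .
\end{align*}
The triangle inequality gives $\sqrt{\Tr\tau}=\norm\I_\tau\le\sqrt\eta+\sqrt{2\eps}+\sqrt\eps\le\sqrt\eta+3\sqrt\eps$.\qed

\section{Conclusion}\label{sec:conclusion}

The bound of \cite{CNB} follows from counting the garbage. Up to terms of order $\log\frac1\eps$, Alice's message occupies at most $\Ht^\eps(A)$ qubits, and Bob's compressed system occupies at most $\Ht^\eps(B)-I_H^\eta(X:B)$ qubits. The rank-one assumption is what lets Alice empty her system into the message, and it gives the identity $Z_\ell^2=rZ_\ell$ behind the variance computation. We leave open whether the limited-communication and multi-party results of \cite{BCJNS,BP}, which involve measurements of higher rank, have equally short proofs.

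\begin{thebibliography}{BCJ$^+$24}

\bibitem[AL13]{AL}
G.~Aubrun and C.~Lancien.
Zonoids and sparsification of quantum measurements.
arXiv:1309.6003, 2013.

\bibitem[BCJ$^+$24]{BCJNS}
F.~Buscemi, S.~Chakraborty, R.~Jain, A.~Nema and P.~Sen.
One-shot non-catalytic distributed purity distillation.
arXiv:2403.16466, 2024.

\bibitem[BP26]{BP}
I.~Bernard and A.~Padakandla.
Efficient one-shot simulation of network instruments and multi-party purity distillation.
arXiv:2611.09641, 2026.

\bibitem[CNB22]{CNB}
S.~Chakraborty, A.~Nema and F.~Buscemi.
One-shot purity distillation with local noisy operations and one-way classical communication.
arXiv:2208.05628, 2022.

\bibitem[CPS22]{CPS}
S.~Chakraborty, A.~Padakandla and P.~Sen.
Centralised multi link measurement compression with side information.
Preprint, 2022.

\bibitem[Dev05]{Dev}
I.~Devetak.
Distillation of local purity from quantum states.
\emph{Phys. Rev. A} 71:062303, 2005.

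\bibitem[EF01]{EF}
Y.~C. Eldar and G.~D. Forney, Jr.
On quantum detection and the square-root measurement.
\emph{IEEE Trans. Inf. Theory} 47:858, 2001.

\bibitem[FvdG99]{FvdG}
C.~A. Fuchs and J.~van de Graaf.
Cryptographic distinguishability measures for quantum-mechanical states.
\emph{IEEE Trans. Inf. Theory} 45:1216, 1999.

\bibitem[HW94]{HW}
P.~Hausladen and W.~K. Wootters.
A `pretty good' measurement for distinguishing quantum states.
\emph{J. Mod. Opt.} 41:2385, 1994.

\bibitem[KD07]{KD}
H.~Krovi and I.~Devetak.
Local purity distillation with bounded classical communication.
arXiv:0705.4089, 2007.

\bibitem[OHHH02]{OHHH}
J.~Oppenheim, M.~Horodecki, P.~Horodecki and R.~Horodecki.
Thermodynamical approach to quantifying quantum correlations.
\emph{Phys. Rev. Lett.} 89:180402, 2002.

\bibitem[Pad25]{Pad}
A.~Padakandla.
Optimal simulation of separable quantum measurements on bipartite states via likelihood POVMs.
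\emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem[Tom12]{Tom}
M.~Tomamichel.
\emph{A framework for non-asymptotic quantum information theory}.
PhD thesis, ETH Zurich, 2012. arXiv:1203.2142.

\bibitem[TSSR11]{TSSR}
M.~Tomamichel, C.~Schaffner, A.~Smith and R.~Renner.
Leftover hashing against quantum side information.
\emph{IEEE Trans. Inf. Theory} 57:5524, 2011.

\bibitem[Win04]{Win}
A.~Winter.
``Extrinsic'' and ``intrinsic'' data in quantum measurements: asymptotic convex decomposition of positive operator valued measures.
\emph{Commun. Math. Phys.} 244:157, 2004.

\end{thebibliography}

\appendix

\section{Preliminaries}

We write $d_A$ for the dimension of $A$, $\norm\cdot_1$ for the trace norm and $\norm\cdot_2$ for the Hilbert--Schmidt norm. Tensor factors equal to the identity are omitted. Inside a product of operators, $\ket0^C$ denotes the isometry that appends $C$ in the state $\ket0$.

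Besides linear algebra, we use two standard facts about distances. First, for a state $\sigma$ and a unit vector $\ket\psi$, the inequality of Fuchs and van de Graaf~\cite{FvdG} reads
\begin{equation}\label{eq:fvdg}
\norm{\sigma-\ketbra\psi}_1\le2\sqrt{1-\bra\psi\sigma\ket\psi}.
\end{equation}
Second, let $\mathcal B^\gamma(\rho)$ be the set of operators $\sigma\ge0$ with $\Tr\sigma\le1$ whose purified distance $(1-\norm{\sqrt\rho\sqrt\sigma}_1^2)^{1/2}$ from the state $\rho$ is at most $\gamma$. Every $\sigma\in\mathcal B^\gamma(\rho)$ satisfies $\norm{\rho-\sigma}_1\le2\gamma$; see \cite[Chapter~3]{Tom}.

\section{Entropic quantities and their properties}\label{app:entropies}

\begin{definition}
For $\eps,\gamma,\eta\in[0,1)$, the smoothed support max-entropy, the smooth max-entropy and the hypothesis testing mutual information are
\begin{align*}
\Ht^\eps(A)&=\log\min\{\Tr\Pi:\ \Pi\text{ a projector},\ \Tr[\Pi\rho^A]\ge1-\eps\},\\
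H_{\max}^\gamma(A)&=\inf\{2\log\Tr\sqrt\sigma:\ \sigma\in\mathcal B^\gamma(\rho^A)\},\\
I_H^\eta(X:B)&=-\log\min\{\Tr[T(\rho^X\otimes\rho^B)]:\ 0\le T\le\I,\ \Tr[T\rho^{XB}]\ge1-\eta\}.
\end{align*}
\end{definition}

The first minimum is attained by a projector onto leading eigenvectors of $\rho^A$. So $2^{\Ht^\eps(A)}$ counts the eigenvalues left after deleting the smallest ones, of total weight at most $\eps$, which is the definition used in \cite{CNB}. In particular, $\Ht^\eps$ is nonnegative and non-increasing in $\eps$.

The next proposition is used only to pass from Theorem~\ref{thm:code} to Theorem~\ref{thm:main}. Comparisons like (i) are well known; see for example \cite{TSSR}. Part (ii) is needed only in the degenerate case $\eps'\ge2$.

\begin{proposition}\label{prop:compare}
For every state $\rho^{AB}$ and every POVM $\Lambda$ on $A$:
\begin{enumerate}
\item[(i)] if $\eps\in(0,1)$ and $0\le\gamma\le\eps/4$, then $\Ht^\eps(A)\le H_{\max}^\gamma(A)+\log\frac2\eps$;
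\item[(ii)] if $0\le\eta\le\frac12$ and $0\le\gamma\le\frac18$, then $I_H^\eta(X:B)\le\Ht^{\gamma}(A)+8$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\sigma\in\mathcal B^\gamma(\rho^A)$ and $h=\Tr\sqrt\sigma>0$. Let $\Pi$ be the spectral projector of $\sqrt\sigma$ for the eigenvalues that are at least $\eps/(2h)$. Then $\Tr\Pi\le2h^2/\eps$ and $\Tr[(\I-\Pi)\sigma]\le\frac\eps{2h}\Tr\sqrt\sigma=\eps/2$. Hence $\Tr[(\I-\Pi)\rho^A]\le\eps/2+2\gamma\le\eps$, so $\Ht^\eps(A)\le2\log h+\log\frac2\eps$. Take the infimum over $\sigma$.

(ii) It suffices to treat $\gamma=\frac18$. Put $r=2^{\Ht^{1/8}(A)}$ and $\beta=2^{-I_H^\eta(X:B)}$. As in \eqref{eq:threshold}, there is a projector $P\le8r\rho^A$ with $\norm{\I-P}_\rho\le\frac12$, where $\rho=\rho^{AB}$. It satisfies $P\Lambda_xP\le\Tr[P\Lambda_x]\,\I\le8r\,p(x)\I$. Let $T$ be an optimal test and put $\Theta=\sum_x\Lambda_x\otimes\bra xT\ket x$. Then $0\le\Theta\le\I$ and $\Tr[P\Theta P\rho]\le8r\beta$. Therefore
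\[
\sqrt{1/2}\le\norm{\sqrt\Theta}_\rho\le\norm{\I-P}_\rho+\norm{\sqrt\Theta\,P}_\rho\le\tfrac12+\sqrt{8r\beta},
\]
which gives $r\beta\ge1/200>2^{-8}$.
\end{proof}

\end{document}
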